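\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\JM}{\mathrm{JMES}}
\newcommand{\DJM}{\Delta\mathrm{JMES}}
\newcommand{\RJM}{\Delta^{\mathrm R}\mathrm{JMES}}
\newcommand{\Cb}{\overline{C}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{On Necessary and Sufficient Conditions for Comparing Joint
Marginal Expected Shortfalls and Their Contribution Measures}}
\author{Claude}
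\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Systemic risk measures describe how distress in one part of a financial system
raises the losses of another. Pu, Zhang and Zhang (2024) introduced the joint
marginal expected shortfall (JMES) and its difference and ratio contribution
measures, and gave sufficient conditions for comparing them between two
bivariate risk vectors. This paper gives necessary and sufficient conditions.
The risks are integrable and have continuous, strictly increasing distribution
functions; for the ratio measures they are positive above their stress level.
For fixed stress levels at which joint distress has positive probability, we
determine all pairs of copulas for which the JMES preserves the increasing
convex order, the difference measure preserves the dispersive or the excess
wealth order, and the ratio measure preserves the star or the excess
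proportional wealth order. The benchmark may itself be a conditional measure, a
case previously treated only for a common copula. The ratio problem is nonlinear,
and we solve it by a reduction to distributions with at most three atoms. When
the benchmark is the expected shortfall, we also find the exact worst-case
violation of the ratio comparison for an arbitrary pair of copulas. Examples and
an application to conditional expected shortfalls are included.
\end{abstract}

\section{Introduction}\label{sec:intro}
An institution tends to suffer its worst losses when other institutions are in
trouble too. A regulator who ranks institutions by this exposure needs to know
when a riskier or more variable loss receives the higher rank. The answer depends
both on the marginal distributions and on the dependence between each
institution and the source of stress.

For a loss $Y$ with cumulative distribution function (c.d.f.) $G$, write
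$\VaR_p[Y]=G^{-1}(p)$ and $\ES_p[Y]=(1-p)^{-1}\int_p^1G^{-1}(t)\dif t$ for the
\emph{Value-at-Risk} and the \emph{Expected Shortfall}. Conditioning on the
distress of a second risk $X$ leads to the CoVaR of \citet{AB}, the CoES of
\citet{MS} and the MES of \citet{APPR}. Extending a measure of \citet{JTY},
\citet{PZZ} defined the \emph{Joint Marginal Expected Shortfall}
\[
\JM_{\alpha,\beta}[Y|X]=\EE\big[Y\mid X>\VaR_\alpha[X],\,Y>\VaR_\beta[Y]\big],
\qquad \alpha,\beta\in[0,1),
\]
and, for $\alpha_1\le\alpha_2$, the contribution measures
\begin{align*}
\DJM_{\alpha_1,\alpha_2,\beta}[Y|X]
 &=\JM_{\alpha_2,\beta}[Y|X]-\JM_{\alpha_1,\beta}[Y|X],\\
\RJM_{\alpha_1,\alpha_2,\beta}[Y|X]
 &=\JM_{\alpha_2,\beta}[Y|X]\big/\JM_{\alpha_1,\beta}[Y|X]-1.
\end{align*}
For $(\alpha_1,\alpha_2)=(0,\alpha)$ the benchmark is $\ES_\beta[Y]$, and these
are written $\DJM_{\alpha,\beta}$ and $\RJM_{\alpha,\beta}$.

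The main comparison result of \citet[Theorem 5.5]{PZZ} concerns vectors
$(X_1,Y_1)$ and $(X_2,Y_2)$ whose copulas have joint tail functions $\Cb_1$ and
$\Cb_2$. It assumes that
\begin{equation}\label{eq:old}
X_i\uparrow_{\rm SI}Y_i\ \text{ for $i=1$ or $i=2$},\qquad
\frac{\Cb_2(\alpha,t)}{\Cb_1(\alpha,t)}\ge
\frac{\Cb_2(\alpha,\beta)}{\Cb_1(\alpha,\beta)}\ \text{ for }t\ge\beta .
\end{equation}
It concludes that the increasing convex, dispersive and excess proportional
wealth orders between $Y_1$ and $Y_2$ carry over to $\JM_{\alpha,\beta}$,
$\DJM_{\alpha,\beta}$ and $\RJM_{\alpha,\beta}$, respectively. For $\alpha_1>0$,
their Theorem 5.2 requires a common copula.

Sufficient conditions of the same kind were given for other measures by
\citet{SBS}, \citet{OSS}, \citet{DLZ} and \citet{Z}, and later by \citet{PWZ} and
\citet{WLPZ}. In the last two papers, as in \citet{PZZ}, the comparisons of
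ES-type ratios assume stochastic increasingness or a stronger property.
\citet{WLPZ} point out that different copulas are hard to handle when the
benchmark is conditional, and keep to a common copula in that case. We know of no
earlier necessary and sufficient conditions for these comparisons with two
copulas.

Relative to these papers, our contributions are the following. The standing
assumptions are those of Section \ref{sec:prel}; in particular, ratios are
considered for risks that are positive above level $\beta$.
\begin{enumerate}[(i)]
\item We replace \eqref{eq:old} by a necessary and sufficient condition for each
of the three conclusions (Theorem \ref{thm:main}). For both contribution measures,
right tail increasingness can take the place of stochastic increasingness, and at
the same time the dispersive order can be weakened to the excess wealth order.
\item We give exact criteria for a conditional benchmark and two different
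copulas (Theorem \ref{thm:general}). For the ratio measure the criterion is an
explicit inequality in four variables. It comes from a reduction to three-point
distributions (Theorem \ref{thm:reduction}), which is our main tool.
\item For arbitrary copulas, we compute the largest amount by which the
comparison of $\RJM_{\alpha,\beta}$ can fail (Theorem \ref{thm:main}(iv)).
\item For a common copula with positive joint tails, validity of the comparisons
at all levels characterizes three classical dependence notions (Corollary
\ref{cor:dependence}). We also remove the symmetry assumption in the comparison
of paired risks (Section \ref{sec:paired}).
\end{enumerate}

Several ingredients have precedents. For a single distortion, the equivalence of
concavity and consistency with the convex order is classical \citep[see][]{WWW},
and concave majorants are a standard device for nonconcave distortions
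\citep{PWW}. \citet{S} characterized the dispersive and excess wealth orders by
differences of distorted expectations. \citet{BPRS} did the same for the star and
excess proportional wealth orders by ratios, under convexity assumptions on the
distortions. \citet[Theorem 2.3]{AS} showed that the excess wealth order is
preserved by strictly increasing distortions $h$ with $h(s)/s$ decreasing, which
is the closest precedent for our use of that shape. The sufficiency part of
Theorem \ref{thm:common}(iii) is a quantile form of an inequality of \citet{C}.
Normalizing at a crossing point, as we do in proving Theorem
\ref{thm:reduction}, is familiar from single crossing arguments \citep{A}.

Section \ref{sec:prel} fixes the notation, and Section \ref{sec:jmes} contains
the reduction. Sections \ref{sec:two} and \ref{sec:paired} state the comparison
results. Examples follow in Section \ref{sec:examples}, an application to other
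measures in Section \ref{sec:appl}, and closing remarks in Section
\ref{sec:concl}. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}
Monotonicity is non-strict unless we say otherwise. A risk is \emph{regular} if
it is integrable and its c.d.f. is continuous, and strictly increasing between
the endpoints of its support. All risks $X,Y,X_i,Y_i$ are assumed regular. We fix
$\beta\in[0,1)$ and put $\tau=1-\beta$.

\subsection{Stochastic orders}
For a risk $Y$ and $s\in(0,1)$, let
\[
q(s)=\VaR_{1-s}[Y],\qquad L(s)=\int_0^sq(u)\dif u,\qquad W(s)=L(s)-sq(s).
\]
The \emph{tail quantile function} $q$ is continuous, strictly decreasing and
integrable, and every such function belongs to a regular risk. Moreover,
$L(s)=s\,\ES_{1-s}[Y]$ and $W(s)=\EE[(Y-q(s))_+]$. A subscript $i$ refers to
$Y_i$.

\begin{definition}\label{def:orders}
We say that $Y_1$ is smaller than $Y_2$ \emph{above level $\beta$} in the
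\begin{enumerate}[(i)]
\item increasing convex order ($\le^\beta_{\rm icx}$) if $L_1\le L_2$ on $(0,\tau)$;
\item dispersive order ($\le^\beta_{\rm disp}$) if $q_2-q_1$ is decreasing on $(0,\tau)$;
\item excess wealth order ($\le^\beta_{\rm ew}$) if $W_1\le W_2$ on $(0,\tau)$;
\item star order ($\le^\beta_\star$) if $q_1,q_2>0$ and $q_2/q_1$ is decreasing on $(0,\tau)$;
\item excess proportional wealth order ($\le^\beta_{\rm epw}$) if $q_1,q_2>0$ and
$W_1/q_1\le W_2/q_2$ on $(0,\tau)$.
\end{enumerate}
\end{definition}

For $\beta=0$ these are the \emph{classical} orders \citep{SS,BPRS}, and we drop
the superscript. The last one is also called the expected proportional shortfall
order. Each classical order implies its version above any level. The dispersive
order implies the excess wealth order, and the star order implies the excess
proportional wealth order.\footnote{Some positivity assumption is needed for
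ratios, and is implicit in \citet{PZZ}. If $Y_1$ and $Y_2$ are negative with the
same law, $C_1$ is the independence copula, $C_2$ is an FGM copula with positive
parameter and $\alpha>0$, then \eqref{eq:old} holds, but the first ratio measure
is zero and the second is negative.}

\subsection{Copula}
Let $C$ be the copula of $(X,Y)$, let $(U,V)\sim C$, and put
$\Cb(u,v)=\PP(U>u,V>v)$. The risk $X$ is \emph{stochastically increasing} in $Y$
($X\uparrow_{\rm SI}Y$) if $\Cb(u,\cdot)$ is concave for every $u$. It is
\emph{right tail increasing} in $Y$ ($X\uparrow_{\rm RTI}Y$) if $\Cb(u,v)/(1-v)$
is increasing in $v$ for every $u$. We then also call $C$ SI or RTI. The function
$\Cb$ is ${\rm TP}_2$ if $\Cb(u,v)\Cb(u',v')\ge\Cb(u,v')\Cb(u',v)$ for $u\le u'$
and $v\le v'$. Whenever $\JM_{\alpha,\beta}$ appears, we assume
$\Cb(\alpha,\beta)>0$, so that it is defined.

\section{JMES risk measures}\label{sec:jmes}
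\subsection{Integral expressions}
Let $\mathcal A$ be the space of Lipschitz functions $f$ on $[0,\tau]$ with
$f(0)=0$. Let $\mathcal H$ consist of the increasing $h\in\mathcal A$ with
$h(\tau)=1$. For $f\in\mathcal A$ and $q\in L^1(0,1)$, set
\[
I_f(q)=\int_0^\tau q(s)f'(s)\dif s .
\]
This is linear in $f$ and in $q$, is continuous in $q\in L^1(0,1)$, and satisfies
$I_f(\one_{(0,s)})=f(s)$ for $s\le\tau$. To a copula $C$ and a level $\alpha$ we
attach
\[
h^C_\alpha(s)=\frac{\Cb(\alpha,1-s)}{\Cb(\alpha,\beta)},\qquad s\in[0,\tau].
\]
Then $h^C_\alpha\in\mathcal H$ and $h^C_0(s)=s/\tau$. Part (i) of the next lemma
restates Lemma 3.5 of \citet{PZZ}.

\begin{lemma}\label{lem:rep}
Let $(X,Y)$ have copula $C$, let $\mu$ be the Stieltjes measure of $-q$ on
$(0,\tau)$, and let $f\in\mathcal A$.
\begin{enumerate}[(i)]
\item $\JM_{\alpha,\beta}[Y|X]=I_{h^C_\alpha}(q)$.
\item If $f(\tau)=0$, then $I_f(q)=\int_{(0,\tau)}f\dif\mu$.
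\item If $q>0$ on $(0,\tau)$ and we set $\mu(\{\tau\})=q(\tau-)$, then
$q(s)=\mu([s,\tau])$ for $s<\tau$, and $I_f(q)=\int_{(0,\tau]}f\dif\mu$.
\item If $0<c\le\tau$ and $\phi$ is bounded, continuous and decreasing on $(0,c]$
with $\phi(c)=0$, then $\int_{(0,c)}u\phi(u)\dif\mu(u)=\int_{(0,c)}W\dif(-\phi)$.
\end{enumerate}
\end{lemma}

\subsection{A reduction to three-point distributions}
For $0<r\le s\le v\le w\le\tau$ and $x\ge0$, we call
\begin{equation}\label{eq:test}
q_1^*=\frac xs\,\one_{(0,s)}+\one_{(0,w)},\qquad
q_2^*=\frac xr\,\one_{(0,r)}+\one_{(0,v)}
\end{equation}
a \emph{test pair}. These are the tail quantile functions of two laws with at
most three atoms each. Such laws are not regular, but they can be smoothed
without losing the order.

\begin{lemma}\label{lem:approx}
In each of the following cases, the two functions are $L^1(0,1)$ limits of the
tail quantile functions of bounded, positive, regular risks $Y_{1,n}$ and
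$Y_{2,n}$, with $Y_{1,n}$ smaller than $Y_{2,n}$ in the stated classical order:
\begin{enumerate}[(i)]
\item one of $\le_{\rm icx}$, $\le_{\rm disp}$, $\le_{\rm ew}$, and two nonnegative,
decreasing, right-continuous step functions satisfying its defining relation on
$(0,1)$;
\item $\le_\star$, and a test pair with $r=s$;
\item $\le_{\rm epw}$, and any test pair.
\end{enumerate}
\end{lemma}

Conversely, test pairs produce every sign reversal that ordered risks can
produce. Nothing is assumed below about the sign or the shape of $f_1$ and $f_2$.

\begin{theorem}\label{thm:reduction}
For $f_1,f_2\in\mathcal A$, the following are equivalent.
\begin{enumerate}[(a)]
\item $I_{f_1}(q_1)>0>I_{f_2}(q_2)$ for some risks $Y_1\le^\beta_{\rm epw}Y_2$.
\item For some $0<r\le s\le v\le w\le\tau$ and $x\ge0$,
\begin{equation}\label{eq:reversal}
x\,\frac{f_1(s)}s+f_1(w)>0>x\,\frac{f_2(r)}r+f_2(v).
\end{equation}
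\item $I_{f_1}(q_1)>0>I_{f_2}(q_2)$ for some bounded positive risks $Y_1\le_{\rm epw}Y_2$.
\end{enumerate}
The same equivalences hold for the star order if $r=s$ is required in (b).
\end{theorem}

\section{Comparison results for two bivariate risk vectors}\label{sec:two}
Let $(X_1,Y_1)$ and $(X_2,Y_2)$ have fixed copulas $C_1$ and $C_2$. We say that a
measure $M$ \emph{preserves} an order $\le_{\rm o}$ if
\[
M[Y_1|X_1]\le M[Y_2|X_2]\quad\text{for all regular marginals with }
Y_1\le^\beta_{\rm o}Y_2 .
\]
All counterexamples in our proofs come from Lemma \ref{lem:approx}. Hence
\emph{the criteria below are unchanged if one admits only classically ordered
risks, or only those that are also bounded and positive.}

We begin with a general benchmark. Fix $0\le\alpha_1\le\alpha_2<1$ and put
\[
a_i=h^{C_i}_{\alpha_2},\quad b_i=h^{C_i}_{\alpha_1},\quad d_i=a_i-b_i,\quad
K(y,z)=a_2(y)b_1(z)-b_2(y)a_1(z).
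\]

\begin{theorem}\label{thm:general}
\begin{enumerate}[(i)]
\item $\DJM_{\alpha_1,\alpha_2,\beta}$ preserves $\le_{\rm disp}$ if and only if
$\max\{d_1,0\}\le d_2$ on $[0,\tau]$.
\item $\DJM_{\alpha_1,\alpha_2,\beta}$ preserves $\le_{\rm ew}$ if and only if
$d_1(s)/s\le d_2(r)/r$ for $0<r\le s\le\tau$.
\item $\RJM_{\alpha_1,\alpha_2,\beta}$ preserves $\le_{\rm epw}$ if and only if
\begin{equation}\label{eq:two}
K(r,s)\ge0\quad\text{for }0<r\le s\le\tau
\end{equation}
and, for $0<r\le s\le v\le w\le\tau$,
\begin{equation}\label{eq:four}
sK(r,w)+rK(v,s)+2\sqrt{rs\,K(r,s)K(v,w)}\ \ge\ 0 .
\end{equation}
\item $\RJM_{\alpha_1,\alpha_2,\beta}$ preserves $\le_\star$ if and only if
\eqref{eq:two} holds and \eqref{eq:four} holds whenever $r=s$.
\end{enumerate}
\end{theorem}

When the two ratios share a suitable benchmark, the worst case can be computed.

\begin{proposition}\label{prop:gap}
Let $a_1,a_2,b$ be any functions in $\mathcal H$ with $b(s)/s$ decreasing. Then
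\[
\sup\left\{\frac{I_{a_1}(q_1)}{I_b(q_1)}-\frac{I_{a_2}(q_2)}{I_b(q_2)}\right\}
=\sup_{0<r\le s\le\tau}\left\{\frac{a_1(s)}{b(s)}-\frac{a_2(r)}{b(r)}\right\},
\]
where the left supremum is over all $Y_1\le^\beta_{\rm epw}Y_2$, or over all
$Y_1\le^\beta_\star Y_2$.
\end{proposition}

We can now state the exact form of Theorem 5.5 of \citet{PZZ}.

\begin{theorem}\label{thm:main}
Fix $\alpha\in[0,1)$, let $h_i=h^{C_i}_\alpha$, and let $\hat h_1$ be the least
concave majorant of $h_1$ on $[0,\tau]$.
\begin{enumerate}[(i)]
\item $\JM_{\alpha,\beta}$ preserves $\le_{\rm icx}$ if and only if $\hat h_1\le h_2$.
\item $\DJM_{\alpha,\beta}$ preserves $\le_{\rm disp}$ if and only if
$\max\{h_1(s),s/\tau\}\le h_2(s)$ on $[0,\tau]$.
\item Each of the statements ``$\DJM_{\alpha,\beta}$ preserves $\le_{\rm ew}$'',
``$\RJM_{\alpha,\beta}$ preserves $\le_{\rm epw}$'' and ``$\RJM_{\alpha,\beta}$
preserves $\le_\star$'' is equivalent to
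\begin{equation}\label{eq:sandwich}
\frac{h_1(s)}s\le\frac{h_2(r)}r\quad\text{for }0<r\le s\le\tau .
\end{equation}
\item Whether or not \eqref{eq:sandwich} holds,
\begin{multline*}
\sup_{Y_1\le^\beta_{\rm epw}Y_2}
\Big\{\RJM_{\alpha,\beta}[Y_1|X_1]-\RJM_{\alpha,\beta}[Y_2|X_2]\Big\}\\
=\tau\sup_{0<r\le s\le\tau}\left\{\frac{h_1(s)}s-\frac{h_2(r)}r\right\}.
\end{multline*}
\end{enumerate}
\end{theorem}

The second part of \eqref{eq:old} says that $h_1\le h_2$, and the first makes
$h_1$ or $h_2$ concave. Thus \eqref{eq:old} implies $\hat h_1\le h_2$. This
implies \eqref{eq:sandwich}, because $\hat h_1(s)/s$ is decreasing. In turn,
\eqref{eq:sandwich} with $r=s$ and with $s=\tau$ gives the condition in (ii). So
Theorem \ref{thm:main} contains all three earlier conclusions. Note also that
\eqref{eq:sandwich} holds as soon as $h_1\le h_2$ and one of the copulas is RTI.

For a common copula, the criteria of Theorem \ref{thm:general} take a simple form.

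\begin{theorem}\label{thm:common}
Let $C_1=C_2=C$, $a=h^C_{\alpha_2}$ and $b=h^C_{\alpha_1}$, and suppose that $b>0$
on $(0,\tau]$.
\begin{enumerate}[(i)]
\item $\DJM_{\alpha_1,\alpha_2,\beta}$ preserves $\le_{\rm disp}$ if and only if $a\ge b$.
\item $\DJM_{\alpha_1,\alpha_2,\beta}$ preserves $\le_{\rm ew}$ if and only if
$(a(s)-b(s))/s$ is decreasing.
\item $\RJM_{\alpha_1,\alpha_2,\beta}$ preserves $\le_\star$ if and only if $a/b$ is decreasing.
\item $\RJM_{\alpha_1,\alpha_2,\beta}$ preserves $\le_{\rm epw}$ if and only if both
$a/b$ and $(a(s)-b(s))/s$ are decreasing.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dependence}
Let $C_1=C_2=C$ with $\Cb>0$ on $[0,1)^2$, and let $(P)$ be any one of the four
preservation properties in Theorem \ref{thm:common}.
\begin{enumerate}[(i)]
\item $\JM_{\alpha,\beta}$ preserves $\le_{\rm icx}$ for all $\alpha,\beta$ if and only if $C$ is SI.
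\item $(P)$ holds for $\alpha_1=0$ and all $\alpha_2,\beta$ if and only if $C$ is RTI.
\item $(P)$ holds for all $\alpha_1\le\alpha_2$ and $\beta$ if and only if $\Cb$ is ${\rm TP}_2$.
\end{enumerate}
\end{corollary}

Under independence $\JM_{\alpha,\beta}=\ES_\beta$, so a comparison of the JMES at
all levels forces the increasing convex order. Within the class of RTI copulas,
the orders $\le_{\rm ew}$ and $\le_{\rm epw}$ cannot be weakened either.

\begin{proposition}\label{prop:orders}
Fix $\alpha\in(0,1)$ and the laws of $Y_1$ and $Y_2$.
\begin{enumerate}[(i)]
\item $\DJM_{\alpha,\beta}[Y_1|X_1]\le\DJM_{\alpha,\beta}[Y_2|X_2]$ for every common
RTI copula if and only if $Y_1\le^\beta_{\rm ew}Y_2$.
\item If $Y_1,Y_2>0$, then $\RJM_{\alpha,\beta}[Y_1|X_1]\le\RJM_{\alpha,\beta}[Y_2|X_2]$
for every $\beta$ and every common RTI copula if and only if $Y_1\le_{\rm epw}Y_2$.
\end{enumerate}
\end{proposition}

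\section{Comparison results for paired risks}\label{sec:paired}
\citet[Section 4]{PZZ} compare $M[X|Y]$ with $M[Y|X]$ when the copula $C$ of
$(X,Y)$ is symmetric. Now $M[Y|X]$ depends only on $C$ and the law of $Y$, while
$M[X|Y]$ depends only on the transposed copula and the law of $X$. Therefore
Theorems \ref{thm:general} and \ref{thm:main}, with $C_1(u,v)=C(v,u)$ and $C_2=C$,
give exact criteria for all these comparisons without symmetry. For instance,
Theorem \ref{thm:main}(iii) reads as follows.

\begin{corollary}
The inequality $\RJM_{\alpha,\beta}[X|Y]\le\RJM_{\alpha,\beta}[Y|X]$ holds for all
marginals with $X\le^\beta_{\rm epw}Y$ if and only if
\[
\frac{\Cb(t,\alpha)}{(1-t)\,\Cb(\beta,\alpha)}\le
\frac{\Cb(\alpha,t')}{(1-t')\,\Cb(\alpha,\beta)}\quad\text{for }\beta\le t\le t'<1 .
\]
The same criterion applies to $\DJM_{\alpha,\beta}$ and $X\le^\beta_{\rm ew}Y$.
\end{corollary}

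\section{Examples}\label{sec:examples}
\begin{example}[Student $t$ copula]
Let $C_1=C_2$ be the $t$ copula with $\nu$ degrees of freedom and correlation
$\rho\in[0,1)$. This is the family fitted to stock indices by \citet{PZZ}. Let
$T_\nu$ be the Student c.d.f., let $\alpha>1/2$, and put
$x_\alpha=T_\nu^{-1}(\alpha)>0$ and $k=\sqrt{(\nu+1)/(1-\rho^2)}$. With
$y=T_\nu^{-1}(t)$,
\[
\pi(t):=\PP(U>\alpha\mid V=t)
=T_{\nu+1}\left(k\,\frac{\rho y-x_\alpha}{\sqrt{\nu+y^2}}\right).
\]
The derivative $\pi'(t)$ has the sign of $\rho\nu+x_\alpha y$. It is negative
before $\beta^*=T_\nu(-\rho\nu/x_\alpha)\in(0,1/2]$ and positive after it. Hence
the copula is not SI, and \eqref{eq:old} never holds. By Theorem
\ref{thm:main}(i), $\JM_{\alpha,\beta}$ preserves $\le_{\rm icx}$ exactly when
$\beta\ge\beta^*$.

Condition \eqref{eq:sandwich} says that $Z(t)=\Cb(\alpha,t)-(1-t)\pi(t)$ is
nonnegative on $(\beta,1)$. Since $Z'(t)=-(1-t)\pi'(t)$ and $Z(1-)=0$, the function
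$Z$ increases on $(0,\beta^*)$ and is positive on $[\beta^*,1)$. So the three
comparisons in Theorem \ref{thm:main}(iii) hold exactly when $Z(\beta+)\ge0$,
which is a strictly larger range of $\beta$. As $Z(0+)=T_{\nu+1}(k\rho)-\alpha$,
they hold for every $\beta$ if and only if $\alpha\le T_{\nu+1}(k\rho)$.
\end{example}

\begin{example}[Gumbel copulas]
Let $C_i$ be Gumbel copulas with parameters $1<\theta_1<\theta_2$, and let
$\alpha,\beta\in(0,1)$. The functions $m_i(t)=\Cb_i(\alpha,t)/(1-t)$ increase to
$1$ and satisfy $m_1\le m_2$. Also $\tau h_i(s)/s=m_i(1-s)/m_i(\beta)$. For
$\beta\le t\le t'<1$,
\[
\frac{m_1(t)}{m_1(\beta)}-\frac{m_2(t')}{m_2(\beta)}
\le m_1(t)\left(\frac1{m_1(\beta)}-\frac1{m_2(\beta)}\right).
\]
Letting $t=t'\to1$, we see that the supremum in Theorem \ref{thm:main}(iv) is
$1/m_1(\beta)-1/m_2(\beta)$. For $\theta_1=2$, $\theta_2=3$ and $\alpha=\beta=0.95$
this is about $0.33$. Thus the less dependent and less variable risk can have a
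ratio contribution that is larger by almost $33$ percentage points.
\end{example}

\begin{example}[Common shock copula]
For $\theta\in(0,1)$, let
\[
\Cb(u,v)=\min\{1-u,1-v\}^\theta\,\{(1-u)(1-v)\}^{1-\theta}.
\]
This function is ${\rm TP}_2$, so with this common copula
$\RJM_{\alpha_1,\alpha_2,\beta}$ preserves $\le_{\rm epw}$ at all levels. The
convexity assumption in Theorem 5.2(ii) of \citet{PZZ} means that $a'/b'$ is
decreasing. It fails whenever $\beta<\alpha_1<\alpha_2$, because at $s=1-\alpha_1$
the derivative $b'$ drops by the factor $1-\theta$, while $a'$ is positive and
continuous there.
\end{example}

\begin{example}[Condition \eqref{eq:four} is not redundant]
Consider the common copula with density $2v$ for $u\le1/2$, density $4(1-v)^3$ for
$1/2<u\le3/4$, and density $4\{(1-v)-(1-v)^3\}$ for $u>3/4$. For $\alpha_1=1/2$,
$\alpha_2=3/4$ and $\beta=0$, we have $b(s)=s^2$ and $a(s)=2s^2-s^4$. Then $a/b$ is
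decreasing, so \eqref{eq:two} holds, but $(a(s)-b(s))/s=s-s^3$ is not decreasing.
By Theorem \ref{thm:common}, the ratio measure preserves $\le_\star$ but not
$\le_{\rm epw}$, and the difference measure preserves $\le_{\rm disp}$ but not
$\le_{\rm ew}$.
\end{example}

\section{An application}\label{sec:appl}
The proofs of Theorems \ref{thm:general} and \ref{thm:main}(i) use only that
$a_i,b_i,h_i\in\mathcal H$, so they apply to other measures. Take $\tau=1$. For a
stress event $A$ of positive probability, let $H_A(s)=\PP(G(Y)>1-s\mid A)$. This
function is Lipschitz with constant $1/\PP(A)$. For $p\in[0,1)$,
\[
\ES_p[Y\mid A]=I_h(q),\qquad h=\min\{H_A/(1-p),1\}\in\mathcal H .
\]
This covers the MES, the CoES, the multivariate CoES of \citet{OSS} and the
vulnerability CoES of \citet{PWZ}. In particular, build $a_i$ from the stress
event and $b_i$ from the median benchmark event. Then \eqref{eq:two} and
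\eqref{eq:four} form the exact criterion for the median-type CoES ratio of
\citet{WLPZ} to preserve $\le_{\rm epw}$ under two different copulas. For the
unconditional benchmark, one condition serves all levels.

\begin{corollary}\label{cor:coes}
Let $H_i$ be the function $H_A$ for the risk $Y_i$ and an event $A_i$. Suppose that
$H_1(s)/s\le H_2(r)/r$ for $0<r\le s\le1$. If $Y_1,Y_2>0$ and
$Y_1\le_{\rm epw}Y_2$, then
\[
\frac{\ES_p[Y_1\mid A_1]}{\ES_p[Y_1]}\le\frac{\ES_p[Y_2\mid A_2]}{\ES_p[Y_2]}
\quad\text{for all }p\in[0,1).
\]
\end{corollary}

For regular risks, this contains Theorem 3.6 of \citet{WLPZ} and Theorem 4.3(ii)
of \citet{PWZ}, whose hypotheses imply that $H_1\le H_2$ and that $H_1$ or $H_2$
is concave.

\section{Concluding remarks}\label{sec:concl}
We have determined the pairs of copulas for which the JMES and its contribution
measures preserve the corresponding marginal orders. At all levels and for a
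common copula with positive joint tails, the exact requirement is SI for the JMES,
RTI for contributions measured against the ES, and a ${\rm TP}_2$ tail function
for contributions measured against a conditional benchmark.

The criteria concern all ordered marginals at once, so a particular pair of risks
may be ranked correctly even when a criterion fails. We have not treated
marginals with atoms, for which the stress events are no longer determined by the
copula and the levels. Nor have we treated CoVaR-type measures, whose distortions
are not Lipschitz.

\appendix
\section{Proofs of main results}

\subsection{Proof of Lemma \ref{lem:rep}}
(i) Let $U$ and $V$ be the probability transforms of $X$ and $Y$. Almost surely,
$Y=q(1-V)$ and the stress event equals $\{U>\alpha,V>\beta\}$. Given this event,
$1-V$ has c.d.f. $h^C_\alpha$ on $[0,\tau]$.

(ii) Fix $c\in(0,\tau)$. Since $\int_0^\tau f'=0$, we may replace $q$ by $q-q(c)$,
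which gives
\[
I_f(q)=\int_0^c\mu((s,c])f'(s)\dif s-\int_c^\tau\mu((c,s])f'(s)\dif s .
\]
Fubini's theorem applies because $f'$ is bounded and $q$ is integrable. It turns
the right side into $\int_{(0,c]}f\dif\mu+\int_{(c,\tau)}f\dif\mu$.

(iii) The first identity follows from the continuity of $q$, and the second from
Fubini's theorem.

(iv) We have $W(z)=\int_0^z\mu((s,z])\dif s=\int_{(0,z]}u\dif\mu(u)$ and
$\phi(u)=\int_{[u,c)}\dif(-\phi)$. Apply Tonelli's theorem. \qed

\subsection{Proof of Lemma \ref{lem:approx}}
(i) For a decreasing step function $q$ and $n\ge2$, let
\[
S_nq(u)=n\int_{1-1/n}^1q(\theta u)\dif\theta+\frac{1-u}n,\qquad u\in(0,1).
\]
This function is continuous and strictly decreasing, and it is positive if
$q\ge0$. Also $S_nq\to q$ boundedly and almost everywhere. The functions $L$ and
$W$ are linear in $q$, and for $u\mapsto q(\theta u)$ they equal
$L(\theta u)/\theta$ and $W(\theta u)/\theta$. Hence $S_n$ preserves each of the
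three relations.

(ii) For $\eta\in(0,1)$, let
\[
q_1^\eta=q_1^*+\eta\one_{[w,1)},\qquad
q_2^\eta=q_2^*+\eta\one_{[v,w)}+\eta^2\one_{[w,1)} .
\]
Both are positive and decreasing. Since $r=s$, the ratio $q_2^\eta/q_1^\eta$ is
$1$ on $(0,v)$ and $\eta$ on $[v,1)$. So $\log q_2^\eta-\log q_1^\eta$ is
decreasing, and the functions $\exp(S_n\log q_i^\eta)$ belong to bounded, positive,
regular risks in the star order. Let $n\to\infty$ and then $\eta\to0$.

(iii) Let $e_1$ equal $0$ on $(-\infty,s)$, $x$ on $[s,w)$ and $\infty$ on $[w,1)$.
Define $e_2$ in the same way with $(r,v)$ in place of $(s,w)$. Then $e_1\le e_2$.
With $L_i^*(u)=\int_0^uq_i^*$, a direct calculation gives
$q_i^*(u)/L_i^*(u)=1/(u+e_i(u))$. Put
\begin{gather*}
e_{i,n}(u)=\frac{u^2}n+n\int_{u-1/n}^u\min\{e_i(z),n\}\dif z,\\
L_{i,n}(u)=L_i^*(1)\exp\left(-\int_u^1\frac{\dif z}{z+e_{i,n}(z)}\right),\qquad
q_{i,n}(u)=L_{i,n}'(u)=\frac{L_{i,n}(u)}{u+e_{i,n}(u)} .
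\end{gather*}
The function $e_{i,n}$ is Lipschitz, has positive derivative almost everywhere,
and equals $u^2/n$ on $(0,r]$. Hence $L_{i,n}(0+)=0$, and
\[
(\log q_{i,n})'(u)=-\frac{e_{i,n}'(u)}{u+e_{i,n}(u)}
\]
is bounded and almost everywhere negative. So $q_{i,n}$ belongs to a bounded,
positive, regular risk $Y_{i,n}$. For this risk $W/q=L/q-u=e_{i,n}$. Since
$e_{1,n}\le e_{2,n}$, we have $Y_{1,n}\le_{\rm epw}Y_{2,n}$.

Finally, $e_{i,n}\to e_i$ outside a finite set. Dominated convergence gives
$L_{i,n}\to L_i^*$ on $(0,1]$, and so $q_{i,n}\to q_i^*$ almost everywhere. All these
functions are nonnegative with integral $L_i^*(1)$, so Scheff\'e's lemma gives
convergence in $L^1$. \qed

\subsection{Proof of Theorem \ref{thm:reduction}}
Inequality \eqref{eq:reversal} says that $I_{f_1}(q_1^*)>0>I_{f_2}(q_2^*)$. Hence
(b) implies (c) by Lemma \ref{lem:approx}. Clearly (c) implies (a). We now assume
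that (a) holds and (b) fails, and derive a contradiction. We treat both orders
together; for the star order, $r=s$ throughout. Let $\mu_1,\mu_2$ be the measures
of Lemma \ref{lem:rep}(iii) for the risks in (a).

\emph{Step 1: a crossing point.} By (a) and Lemma \ref{lem:rep}(iii), the sets
$P=\{f_1>0\}$ and $N=\{f_2<0\}$ are nonempty. They are relatively open in
$(0,\tau]$. The failure of (b) for $x=0$ shows that every point of $P$ is smaller
than every point of $N$. Put $c=\sup P$. Then $0<c<\tau$ and, by continuity,
\[
f_1(c)=0,\qquad f_1\le0\ \text{ on }[c,\tau],\qquad f_2\ge0\ \text{ on }(0,c].
\]

\emph{Step 2: a multiplier.} Take $r\le s$ with $s\in P$, and $v\le w$ with
$v\in N$. Then $s<v$, so these points are admissible in (b). If $f_2(r)=0$, then
\eqref{eq:reversal} holds for large $x$. Hence $f_2(r)>0$, and \eqref{eq:reversal}
is equivalent to
\[
\frac{-f_1(w)}{f_1(s)/s}<x<\frac{-f_2(v)}{f_2(r)/r}.
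\]
The left endpoint is nonnegative and no $x\ge0$ lies in this interval. Therefore
the interval is empty, that is,
\[
\frac{f_1(s)/s}{f_2(r)/r}\le\frac{-f_1(w)}{-f_2(v)} .
\]
The left side involves only $(r,s)$ and the right side only $(v,w)$. Let
$\kappa\in(0,\infty)$ be the supremum of the left side. Then
\begin{equation}\label{eq:kappa}
\frac{f_1(s)}s\le\kappa\,\frac{f_2(r)}r\quad(r\le s,\ s\in P),\qquad
f_1(w)\le\kappa f_2(v)\quad(v\le w,\ v\in N).
\end{equation}

\emph{Step 3: a function between $f_1$ and $\kappa f_2$.} For $u\in[c,\tau]$, let
$\psi(u)=\min_{u\le w\le\tau}(-f_1(w))$. It is continuous and increasing, with
$\psi(c)=0$. We have
\[
f_1\le-\psi\le\kappa f_2\quad\text{on }[c,\tau].
\]
Here the second inequality follows from \eqref{eq:kappa} on $N$, and from
$-\psi\le0\le\kappa f_2$ off $N$.

For $u\in(0,c]$, let $\phi(u)=\max_{u\le s\le c}f_1(s)/s$. It is bounded,
continuous and decreasing, with $\phi(c)=0$. Put $g(u)=u\phi(u)$ for the order
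$\le_{\rm epw}$, and $g=\max\{f_1,0\}$ for the star order. In both cases $g\ge0$.
By \eqref{eq:kappa} and the nonnegativity of $f_2$ on $(0,c]$,
\[
f_1\le g\le\kappa f_2\quad\text{on }(0,c].
\]
Define
\[
J_i=\int_{(0,c)}g\dif\mu_i-\int_{[c,\tau]}\psi\dif\mu_i
=\int_{(0,c)}g\dif\mu_i-\int_{(c,\tau)}q_i\dif\psi ,
\]
where the equality uses Tonelli's theorem and $\mu_i([u,\tau])=q_i(u)$. The
integrals are finite, since $g(u)/u$ and $\psi$ are bounded. Lemma
\ref{lem:rep}(iii) and (a) give
\begin{equation}\label{eq:signs}
J_1\ge I_{f_1}(q_1)>0,\qquad J_2\le\kappa I_{f_2}(q_2)<0 .
\end{equation}

\emph{Step 4: using the order.} We show that, for some $\theta>0$,
\begin{equation}\label{eq:theta}
\int_{(0,c)}g\dif\mu_2\ge\theta\int_{(0,c)}g\dif\mu_1,\qquad
q_2\le\theta q_1\ \text{ on }(c,\tau).
\end{equation}
This yields $J_2\ge\theta J_1$, which contradicts \eqref{eq:signs}.

Suppose that $Y_1\le^\beta_{\rm epw}Y_2$. Since
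$(\log L_i)'=q_i/L_i=1/(u+W_i/q_i)$, we have $q_2/L_2\le q_1/L_1$, and $L_2/L_1$ is
decreasing on $(0,\tau)$. Since $W_i/L_i=1-uq_i/L_i$, we also have
$W_2/L_2\ge W_1/L_1$. With $\theta=L_2(c)/L_1(c)$, it follows that
\[
W_2\ge\frac{L_2}{L_1}W_1\ge\theta W_1\ \text{ on }(0,c),\qquad
q_2\le\frac{L_2}{L_1}q_1\le\theta q_1\ \text{ on }(c,\tau).
\]
Together with Lemma \ref{lem:rep}(iv), this proves \eqref{eq:theta}.

Suppose that $Y_1\le^\beta_\star Y_2$, and take $\theta=q_2(c)/q_1(c)$. The second
part of \eqref{eq:theta} is immediate. For $u<u'\le c$,
\[
q_2(u)-q_2(u')\ge\frac{q_2(u')}{q_1(u')}\big(q_1(u)-q_1(u')\big)
\ge\theta\big(q_1(u)-q_1(u')\big).
\]
Thus $\mu_2\ge\theta\mu_1$ on $(0,c)$, and the first part follows from $g\ge0$. \qed

\subsection{Proof of Theorem \ref{thm:general}}
Since $d_i(\tau)=0$, Lemma \ref{lem:rep} shows that the $i$th difference measure
equals $I_{d_i}(q_i)=\int_{(0,\tau)}d_i\dif\mu_i$.

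(i) If $Y_1\le^\beta_{\rm disp}Y_2$, then $\mu_1\le\mu_2$ on $(0,\tau)$. The stated
condition then gives $\int d_1\dif\mu_1\le\int d_2\dif\mu_1\le\int d_2\dif\mu_2$.
Conversely, if $d_1(s)>d_2(s)$, take $q_1=q_2=\one_{(0,s)}$. If $d_2(s)<0$, take
$q_1=0$ and $q_2=\one_{(0,s)}$. In both cases $q_2-q_1$ is decreasing and
$I_{d_1}(q_1)>I_{d_2}(q_2)$. Lemma \ref{lem:approx}(i) gives a regular counterexample.

(ii) Assume the condition and let $\phi(u)=\max_{u\le s\le\tau}d_1(s)/s$. This
function is bounded, continuous and decreasing, with $\phi(\tau)=0$, and
$d_1(u)\le u\phi(u)\le d_2(u)$. If $Y_1\le^\beta_{\rm ew}Y_2$, then Lemma
\ref{lem:rep}(iv) gives
\[
I_{d_1}(q_1)\le\int_{(0,\tau)}W_1\dif(-\phi)\le\int_{(0,\tau)}W_2\dif(-\phi)
\le I_{d_2}(q_2).
\]
Conversely, suppose that $d_1(s)/s>d_2(r)/r$ with $r\le s$. For
$q_1=s^{-1}\one_{(0,s)}$ and $q_2=r^{-1}\one_{(0,r)}$, we have
$W_1=\one_{[s,1)}\le\one_{[r,1)}=W_2$ and $I_{d_1}(q_1)>I_{d_2}(q_2)$. Apply Lemma
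\ref{lem:approx}(i).

(iii) For $q_i>0$ on $(0,\tau)$, the $i$th ratio measure is $R_i-1$, where
$R_i=I_{a_i}(q_i)/I_{b_i}(q_i)$ is a quotient of positive numbers. For a test pair,
put $A_i=I_{a_i}(q_i^*)\ge0$, $B_i=I_{b_i}(q_i^*)\ge0$ and $Q=A_2B_1-A_1B_2$. We claim
that the order is preserved if and only if $Q\ge0$ for every test pair.

If $Q<0$ for some test pair, Lemma \ref{lem:approx}(iii) gives ordered risks with
$R_1>R_2$. Conversely, suppose that ordered risks satisfy $R_1>\lambda>R_2$. Apply
Theorem \ref{thm:reduction} to $f_i=a_i-\lambda b_i$. It gives a test pair with
$A_1>\lambda B_1$ and $A_2<\lambda B_2$. Then $B_2>0$ and
$A_1B_2>\lambda B_1B_2\ge A_2B_1$, so $Q<0$. This proves the claim.

By \eqref{eq:test},
\[
Q=\frac{K(r,s)}{rs}\,x^2+\left(\frac{K(r,w)}r+\frac{K(v,s)}s\right)x+K(v,w).
\]
A polynomial $c_2x^2+c_1x+c_0$ is nonnegative on $[0,\infty)$ if and only if
$c_0,c_2\ge0$ and $c_1+2\sqrt{c_0c_2}\ge0$. Over all test pairs, these conditions
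are \eqref{eq:two} and, after multiplication by $rs$, \eqref{eq:four}.

(iv) Repeat the argument with $r=s$, using Lemma \ref{lem:approx}(ii) and the star
order version of Theorem \ref{thm:reduction}. The constant term $K(v,w)$ still
yields all of \eqref{eq:two}. \qed

\subsection{Proof of Proposition \ref{prop:gap}}
We first record a fact that will be used twice. Let $f=\sigma b$ on $(0,\tau]$,
where $\sigma$ is decreasing and $b$ is positive and increasing. If
\eqref{eq:reversal} holds with $f_1=f_2=f$, then
\begin{equation}\label{eq:fact}
\sigma(s)>0\quad\text{and}\quad f(r)/r<f(s)/s .
\end{equation}
Indeed, $\sigma(s)\le0$ would make both terms on the left of \eqref{eq:reversal}
nonpositive, and $\sigma(v)\ge0$ would make both terms on the right nonnegative.
So $\sigma(s)>0>\sigma(v)$. Then $f(w)\le\sigma(v)b(w)\le f(v)$, and
\eqref{eq:reversal} forces $f(r)/r<f(s)/s$.

Let $\delta$ be the right side of the asserted identity. It is finite because
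$b(s)\ge s/\tau$. For a test pair with $x=0$ and $r=s=v\le w$, the difference of the
two ratios is $a_1(w)/b(w)-a_2(v)/b(v)$. By Lemma \ref{lem:approx}, the left side
is therefore at least $\delta$ for both orders.

Suppose that the difference exceeds $\delta$ for some ordered risks. Choose
$\lambda$ such that the first ratio is larger than $\lambda$ and the second is
smaller than $\lambda-\delta$. By Theorem \ref{thm:reduction}, \eqref{eq:reversal}
holds at some test pair for $f_1=a_1-\lambda b$ and $f_2=a_2-(\lambda-\delta)b$. The
function $\sigma(u)=\max_{u\le z\le\tau}f_1(z)/b(z)$ is decreasing, and the definition
of $\delta$ gives $f_1\le\sigma b\le f_2$. Thus \eqref{eq:reversal} also holds with
$f=\sigma b$ on both sides, and \eqref{eq:fact} follows. But
$\sigma(r)\ge\sigma(s)>0$ and $b(r)/r\ge b(s)/s$ give $f(r)/r\ge f(s)/s$, a
contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main}}
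(i) If $\ell$ is a Lipschitz constant of $h_1$, then
$h_1(s)\le\hat h_1(s)\le\min\{\ell s,1\}$. Together with concavity, this gives
$\hat h_1\in\mathcal H$. The derivative of $\hat h_1$ is bounded, nonnegative and
decreasing, so it equals $\xi([s,\tau])$ almost everywhere for some finite measure
$\xi$ on $(0,\tau]$. Hence $I_{\hat h_1}(q)=\int L\dif\xi$. If $\hat h_1\le h_2$ and
$Y_1\le^\beta_{\rm icx}Y_2$, then
\[
I_{h_1}(q_1)\le I_{\hat h_1}(q_1)\le I_{\hat h_1}(q_2)\le I_{h_2}(q_2).
\]
The outer inequalities follow from Lemma \ref{lem:rep}(ii), applied to
$\hat h_1-h_1$ and $h_2-\hat h_1$.

Conversely, let $\hat h_1(s)>h_2(s)$. Then there are $r,t\in[0,\tau]$ and
$\lambda\in[0,1]$ with $s=\lambda r+(1-\lambda)t$ and
$\lambda h_1(r)+(1-\lambda)h_1(t)>h_2(s)$. Take
$q_1=\lambda\one_{(0,r)}+(1-\lambda)\one_{(0,t)}$ and $q_2=\one_{(0,s)}$. Then
$I_{h_1}(q_1)>I_{h_2}(q_2)$, while
\[
L_1(u)=\lambda\min\{u,r\}+(1-\lambda)\min\{u,t\}\le\min\{u,s\}=L_2(u).
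\]
Lemma \ref{lem:approx}(i) gives a regular counterexample.

(ii)--(iv) Part (ii) and the statement on $\le_{\rm ew}$ are Theorem
\ref{thm:general}(i) and (ii) with $d_i(s)=h_i(s)-s/\tau$. Proposition
\ref{prop:gap} with $a_i=h_i$ and $b(s)=s/\tau$ gives (iv), and the same formula for
the star order. The supremum is nonpositive exactly when \eqref{eq:sandwich}
holds, which completes (iii). \qed

\subsection{Proof of Theorem \ref{thm:common}}
Let $d=a-b$. Parts (i) and (ii) are Theorem \ref{thm:general}(i) and (ii) with
$d_1=d_2=d$. Condition \eqref{eq:two} says that $a/b$ is decreasing. For
$v=w=\tau$, condition \eqref{eq:four} reads $s\,d(r)-r\,d(s)\ge0$. This proves
necessity in (iii) and (iv).

For sufficiency, let $a/b$ be decreasing. Then $d\ge0$, so both ratio measures are
nonnegative. If the comparison fails for some ordered risks, choose $\lambda>0$
strictly between the two ratio measures. Put $f=d-\lambda b=\sigma b$, where
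$\sigma=d/b-\lambda$ is decreasing. Theorem \ref{thm:reduction} gives
\eqref{eq:reversal} with $f_1=f_2=f$, and hence \eqref{eq:fact}. For the star order
$r=s$, so \eqref{eq:fact} is impossible. In case (iv), $\sigma(s)>0$ gives
$d>\lambda b>0$ on $(0,s]$. On that interval,
\[
\frac{f(u)}u=\frac{d(u)}u\left(1-\lambda\,\frac{b(u)}{d(u)}\right)
\]
is a product of positive decreasing functions. This contradicts \eqref{eq:fact}. \qed

\subsection{Proof of Corollary \ref{cor:dependence}}
By Theorem \ref{thm:main}(i), the property in (i) means that every $h^C_\alpha$ is
concave, which is SI.

Since $a(\tau)=b(\tau)$, each criterion in Theorem \ref{thm:common} implies
$a\ge b$, that is,
\[
\Cb(\alpha_2,t)\,\Cb(\alpha_1,\beta)\ge\Cb(\alpha_1,t)\,\Cb(\alpha_2,\beta)
\quad\text{for }t\ge\beta .
\]
At all levels this is the ${\rm TP}_2$ property, and with $\alpha_1=0$ it is RTI.

Conversely, if $\Cb$ is ${\rm TP}_2$, then $a/b$ is decreasing. So is $b(s)/s$, as
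one sees by comparing the levels $0$ and $\alpha_1$. The same two facts hold if $C$
is RTI and $\alpha_1=0$. In either case
$(a(s)-b(s))/s=(a(s)/b(s)-1)\,b(s)/s$ is a product of nonnegative decreasing
functions, and all four criteria hold. \qed

\subsection{Proof of Proposition \ref{prop:orders}}
Sufficiency follows from Theorem \ref{thm:main}(iii). For necessity, take
$0<c<c+\eta<\tau$. Let $\phi$ be $1$ on $[0,c]$, $0$ on $[c+\eta,1]$ and linear in
between. Put $g(s)=\varepsilon s\phi(s)$, with $\varepsilon>0$ so small that
$|g'|\le1$. Then
\[
C(u,v)=uv+u(1-u)g(1-v)
\]
has uniform margins and density $1-(1-2u)g'(1-v)\ge0$, so it is a copula. It is RTI
because $\Cb(u,1-s)/s=(1-u)(1+\varepsilon u\phi(s))$ is decreasing in $s$. Moreover,
$h^C_\alpha(s)=(s+\alpha g(s))/\tau$, so Lemma \ref{lem:rep} gives
\[
\DJM_{\alpha,\beta}[Y_i|X_i]=\frac{\alpha\varepsilon}{\tau\eta}\int_c^{c+\eta}W_i(u)\dif u .
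\]
Cancelling $\alpha\varepsilon/\tau$ and letting $\eta\to0$ gives $W_1(c)\le W_2(c)$,
which proves (i).

In (ii) we also divide by $\ES_\beta[Y_i]=L_i(\tau)/\tau$, and obtain
$W_1(c)/L_1(\tau)\le W_2(c)/L_2(\tau)$ for $0<c<\tau<1$. Letting $c\uparrow\tau$ gives
$W_1/L_1\le W_2/L_2$ on $(0,1)$. Since $W/L=e/(u+e)$ with $e=W/q$, this is
$Y_1\le_{\rm epw}Y_2$. \qed

\subsection{Proof of Corollary \ref{cor:coes}}
Let $k=1-p$, $a_i=\min\{H_i/k,1\}$ and $b(s)=\min\{s/k,1\}$. Then $b(s)/s$ is
decreasing. By Proposition \ref{prop:gap} with $\tau=1$, it suffices to show that
$a_1(s)/b(s)\le a_2(r)/b(r)$ for $r\le s$. For $s\le k$ this reads
\[
\min\{H_1(s)/s,\,k/s\}\le\min\{H_2(r)/r,\,k/r\},
\]
which follows from the hypothesis. For $s>k$ we have $a_1(s)/b(s)\le1$. The
hypothesis with $s=1$ gives $H_2(r)\ge r$, so that $a_2(r)/b(r)\ge1$. \qed

\end{document}
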